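# Limit laws for the number of fitness maxima in Fisher's geometric model with many traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fisher's geometric model, $L$ binary sites act on $n$ traits through independent standard Gaussian mutation vectors. Park, Hwang and Krug found the limiting distribution of the number $\mathcal N$ of local fitness maxima for one trait and an optimal wild type. We prove a formula for $\mathcal N$ in a single random landscape, with relative error tending to zero in probability. It holds for $n\le L^\kappa$ with fixed $\kappa<1/2$, simultaneously for all wild types within distance $\bar qL$ of the optimum, with fixed $\bar q<1/\sqrt{2\pi}$. It yields the limit laws throughout this range. For fixed $n$ and distances on the scale $\sqrt L$, the rescaled count converges to a Poisson volume functional times an independent function of a Gaussian vector. If $n$ or the distance divided by $\sqrt L$ diverges, $\ln\mathcal N$ is asymptotically normal with explicit centring and scale. For an optimal wild type and $\ln L\ll n\ll L$, we determine $\ln\mathcal N$ up to $o(n)$. The same argument shows that, for an optimal wild type and small fixed $n/L$, the typical count is exponentially smaller than the mean.

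## 1. Introduction

A population that adapts by single beneficial mutations comes to rest at a local maximum of its fitness landscape. The number $\mathcal N$ of these maxima is therefore a basic measure of ruggedness [1]. An experiment sees only one landscape, so comparing it with a random model requires the distribution of $\mathcal N$.

In Fisher's geometric model (FGM), mutations add vectors to a phenotype in $\mathbb R^n$, and fitness decreases with the distance from an optimum [2, 3]. The model is closely related to the antiferromagnetic Hopfield model (AFHM) [4] and, for $n=1$, to number partitioning. Mean numbers of local optima were computed for FGM in [5], for the AFHM in [6], and for number partitioning in [7, 8].

The closest earlier work is that of Park, Hwang and Krug [9]. From the asymptotics of the moments they identified the scale $2^L/L^{1+n/2}$ of $\mathcal N$ for fixed $n$ and an optimal wild type. For $n=1$ they evaluated the moment integrals and recovered the limiting density. To our knowledge, no limit law has been found for $n\ge2$. They also reported two predictions from unpublished work. One is that the typical growth rate of $\mathcal N$ vanishes when the wild type is at distance $L/\sqrt{2\pi}$ from the optimum. The other is that typical and mean growth rates differ when $n/L$ has a positive limit.

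Here we count the maxima in an individual landscape. Suppose that $n\le L^\kappa$ with $\kappa<1/2$, and that the wild type lies within distance $\bar qL$ of the optimum with $\bar q<1/\sqrt{2\pi}$. Then $\mathcal N$ is asymptotically a density of phenotypes times an effective volume (Theorem 1). This gives the limit law in every fixed dimension for nearby wild types (Theorem 2), and a central limit theorem for $\ln\mathcal N$ in the rest of this range (Theorem 3). We prove the first prediction for $n\le L^\kappa$, and the second for an optimal wild type and small $n/L$ (Theorem 4).

Several of the tools are borrowed. The density factor is the maximum entropy Gaussian approximation of Barvinok and Hartigan [10], and we follow their strategy of tilting and Fourier inversion. The scale $n^2/L$ also governs saddlepoint approximations for identically distributed vectors [11]. The concentration of our volume factor is an analogue of a result on Poisson–Voronoi cells in high dimension [12]. Theorem 4 uses planting [13] and a first moment bound on Hamming spheres of the kind used for the symmetric perceptron [14, 15].

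Section 2 defines the model and section 3 derives the counting formula. Sections 4 and 5 give the limit laws, section 6 treats small $n/L$, and section 7 concludes. The longer estimates are in the appendices.

## 2. Fisher's geometric model

A genotype is a sequence $\tau\in\{0,1\}^L$, and we write $s_i=2\tau_i-1$. Its phenotype is
$$z(\tau)=Q+\sum_{i=1}^L\tau_i\xi_i ,$$
where $Q\in\mathbb R^n$ is the wild-type phenotype and the $\xi_i$ are independent standard Gaussian vectors. Fitness is a strictly decreasing function of $|z|$. Changing site $i$ replaces $z$ by $z-s_i\xi_i$. Hence $\tau$ is a local maximum exactly when
$$z(\tau)\in C_\tau:=\{x\in\mathbb R^n:\ 2s_i\,\xi_i\cdot x<|\xi_i|^2\text{ for all }i\}.\tag{1}$$
The convex set $C_\tau$ is the Voronoi cell of the origin with respect to the points $s_i\xi_i$.

Our method is to read this condition with $x$ fixed and $\tau$ varying. Call the sites in
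$$K(x)=\{i:\ 2|\xi_i\cdot x|\ge|\xi_i|^2\}$$
*pinned* at $x$. The condition $x\in C_\tau$ prescribes $\tau_i$ at the pinned sites and leaves the others free, so it defines a subcube. A site is pinned with probability $2b(|x|)$, where
$$b(r)=\Pr(2r\,e_1\cdot\xi_1\ge|\xi_1|^2)$$
is the probability that a mutation is beneficial at distance $r$ from the optimum.

Put $T=\sum_i\xi_i$. The AFHM has energy proportional to $|\sum_is_i\xi_i|^2$. Its local minima are the local maxima of FGM with the random wild type $Q=-T/2$.

Except in section 6 and Appendix E, we fix $0<\kappa<1/2$ and $0<\bar q<q_0:=1/\sqrt{2\pi}$, and let $L\to\infty$ with $1\le n\le L^\kappa$. Inequalities are meant for large $L$. Brackets $\langle\cdot\rangle$ denote expectation, and "whp" means with probability tending to one. The positive constants $c,C$ depend only on fixed parameters.

## 3. Number of maxima in a single landscape

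### 3.1 The counting formula

With $\psi(u)=\ln(1+e^u)$, define
$$\Phi(\lambda)=\ln\sum_\tau e^{\lambda\cdot z(\tau)}=\lambda\cdot Q+\sum_i\psi(\lambda\cdot\xi_i),\qquad P_\lambda(\tau)=e^{\lambda\cdot z(\tau)-\Phi(\lambda)} .$$
Under $P_\lambda$ the $\tau_i$ are independent, with means $m_i=\psi'(\lambda\cdot\xi_i)$ and variances $v_i=\psi''(\lambda\cdot\xi_i)$. Let $\lambda_Q$ minimise $\Phi$, and set
$$S=\Phi(\lambda_Q),\qquad H=\nabla^2\Phi(\lambda_Q).$$
Under $P_{\lambda_Q}$ the phenotype has mean zero and covariance $H$, and the entropy of this measure is $S$. Finally, put $R=n\ln L$ and
$$p_\lambda(x)=P_\lambda(x\in C_\tau),\qquad \mathcal V(\lambda)=\int_{|x|\le R}e^{-\lambda\cdot x}p_\lambda(x)\,dx .$$

**Theorem 1.** *Let $n\le L^\kappa$. Whp, simultaneously and uniformly for all $|Q|\le\bar qL$, the minimiser $\lambda_Q$ exists and*
$$\mathcal N=(1+o(1))\,\frac{e^{S}}{\sqrt{\det(2\pi H)}}\;\mathcal V(\lambda_Q).\tag{2}$$

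Fix $\beta\in(\kappa,1/2)$, and put $K_0=L^\beta$ and $\Lambda=2\ln2/(q_0-\bar q)$. Note that $n\ln L=o(K_0)$ and $K_0^2\ln L=o(L)$. Let $w$ be an independent $N(0,\eta^2I)$ vector with $\eta=L^{-5}$ and density $\varphi_\eta$. Let $f_x$ be the density of $z(\tau)+w$ when $\tau$ has law $P_{\lambda_Q}(\,\cdot\mid x\in C_\tau)$. The following lemma is proved in Appendices A and B.

**Lemma 1.** *There is $c_1>0$ such that, for every fixed $\delta>0$, the following hold whp, uniformly in $|Q|\le\bar qL$ and $x\in\mathbb R^n$.*

*(a) The minimiser exists and is unique. Moreover $|\lambda_Q|\le\Lambda$, $S\ge c_1L$, and the eigenvalues of $H$ lie in $[cL,CL]$. For every $\tau$, we have $|z(\tau)-Q|\le CL$ and $C_\tau\supset\{|x|<L^{-2}/2\}$.*

*(b) If $|x|>R$, then $|K(x)|\ge(1-\delta)L$.*

*(c) If $|K(x)|>K_0$ and $|\lambda|\le\Lambda$, then $p_\lambda(x)\le\exp(-L^{\beta-o(1)})$.*

*(d) If $|K(x)|\le K_0$ and $|y|\le K_0$, then $f_x(y)=(1+o(1))\det(2\pi H)^{-1/2}$.*

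*Proof of Theorem 1.* For $t=1\pm1/L$, define the smoothed count
$$\mathcal N_t=\sum_\tau{\Pr}_w\big(z(\tau)+w\in tC_\tau\big)=t^n\int I_t(x)\,dx,\qquad I_t(x)=\sum_{\tau:\,x\in C_\tau}\varphi_\eta(tx-z(\tau)).$$
Outside an event of probability at most $2^{-L}$ we have $|w|\le L^{-4}$, so that $\pm w\in L^{-1}C_\tau$ by (a). By convexity, $z\in C_\tau$ then implies $z+w\in(1+1/L)C_\tau$, and $z+w\in(1-1/L)C_\tau$ implies $z\in C_\tau$. Therefore
$$\mathcal N_{1-1/L}-1\le\mathcal N\le\mathcal N_{1+1/L}+1 .$$
Since $t^n\to1$, it suffices to evaluate $\int I_t$. By (a), $\mathcal V(\lambda)\ge L^{-Cn}$ for $|\lambda|\le\Lambda$, and the right side of (2) is at least $e^SL^{-Cn}$.

Write $\lambda=\lambda_Q$. Inserting $1=e^{S-\lambda\cdot z(\tau)}P_\lambda(\tau)$ and completing the square gives
$$I_t(x)=e^{S-t\lambda\cdot x+\eta^2|\lambda|^2/2}\,p_\lambda(x)\,f_x(tx-\eta^2\lambda).\tag{3}$$
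We divide the integral into three regions.

For $|x|>R$, the sum defining $I_t$ has at most $2^{\delta L}$ terms by (b), each at most $\eta^{-n}$. The region $|x|>L^2$ contributes at most $1$, because $|z(\tau)|\le CL$. Thus
$$\int_{|x|>R}I_t(x)\,dx\le2^{\delta L}L^{Cn},\tag{4}$$
which is negligible for $\delta=c_1/2$.

For $|x|\le R$ and $|K(x)|>K_0$, use (c), $f_x\le\eta^{-n}$ and $e^{\Lambda R}=L^{\Lambda n}$. This region contributes at most $L^{Cn}\exp(-L^{\beta-o(1)})$ both to $e^{-S}\int I_t$ and to $\mathcal V(\lambda)$. This is negligible because $\beta>\kappa$.

In the remaining region, (d) applies to the last factor of (3), and $e^{-t\lambda\cdot x}=(1+o(1))e^{-\lambda\cdot x}$. Integration gives (2). ∎

### 3.2 The two factors

The next two lemmas describe the fluctuations of the factors in (2). They are proved in Appendices C and D.

**Lemma 2.** *Let $|Q|\le\bar qL$ and $|\lambda_0|\le\Lambda$ be deterministic. Put $D=\nabla\Phi(\lambda_0)$ and $\bar H=\langle\nabla^2\Phi(\lambda_0)\rangle$. If $|D|=O_P(\sqrt{nL})$, then $|\lambda_Q-\lambda_0|=O_P(\sqrt{n/L})$ and*
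$$S-\tfrac12\ln\det H=\Phi(\lambda_0)-\tfrac12D^{\mathsf T}\bar H^{-1}D-\tfrac12\ln\det\bar H+O_P(n^{3/2}L^{-1/2}).$$

Since $p_0(x)=2^{-|K(x)|}$, the untilted volume has mean
$$V:=\langle\mathcal V(0)\rangle=\int_{|x|\le R}[1-b(|x|)]^L\,dx .\tag{5}$$
Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^n$, and define
$$Y_n=\int_{\mathbb R^n}2^{-N(y)}\,dy,\qquad N(y)=\#\{\zeta\in\Pi:\ |\zeta\cdot y|\ge|\zeta|^2\}.\tag{6}$$
Here $N(y)$ counts the points in the two balls with diameters $[0,y]$ and $[0,-y]$. It follows that $\langle Y_n\rangle=2^n$, and $0<Y_n<\infty$ almost surely.

**Lemma 3.** *(a) Whp, uniformly in $|\lambda|\le\Lambda$,*
$$|\ln\mathcal V(\lambda)-\ln\mathcal V(0)|\le C|\lambda|K_0\sqrt{\ln L}+o(1).$$
*For fixed $n$ the left side is $o(1)$.*

*(b) For fixed $n$, we have $V\asymp1/L$ and*
$$\big((2/\pi)^{n/2}L\,\mathcal V(0),\ T/\sqrt L\big)\Rightarrow(Y_n,G),$$
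*where $G$ is a standard Gaussian vector independent of $Y_n$.*

*(c) If $n\to\infty$ with $n\le L^\kappa$, then $\mathcal V(0)/V\to1$ in probability.*

## 4. Exact distribution in $n$-dimensional phenotype space

### 4.1 Limit law

**Theorem 2.** *Let $n$ be fixed, and let $Q$ be deterministic with $Q/\sqrt L\to a\in\mathbb R^n$. Then*
$$\frac{L^{1+n/2}}{2^L}\,\mathcal N\ \Rightarrow\ X=Y_n\,e^{-|G+2a|^2/2},\tag{7}$$
*where $Y_n$ is given by (6) and $G$ is an independent standard Gaussian vector in $\mathbb R^n$.*

*Proof.* Apply Lemma 2 with $\lambda_0=0$. Then $\Phi(0)=L\ln2$, $D=Q+T/2$ and $\bar H=(L/4)I$. Theorem 1 and Lemma 3(a) give
$$\mathcal N=(1+o_P(1))\,2^L\Big(\frac2{\pi L}\Big)^{n/2}e^{-|T+2Q|^2/(2L)}\,\mathcal V(0).$$
Now use Lemma 3(b). ∎

### 4.2 Probability density

We have $N(y)\le\#\{\zeta\in\Pi:|\zeta|\le|y|\}$, with equality for $n=1$. Using the volume of the ball of radius $|y|$ as integration variable gives
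$$Y_n\ge\sum_{j\ge0}2^{-j}E_j,\qquad\text{with equality for }n=1,\tag{8}$$
where the $E_j$ are independent exponential variables of mean one. For $n=1$ and $a=0$, it follows that
$$\langle e^{ikX}\rangle=\int_0^\infty\frac{e^{-t}}{\sqrt{\pi t}}\prod_{j\ge0}\frac1{1-ike^{-t}2^{-j}}\,dt .$$
This is the generating function in Appendix E of [9].

For general $n$, the variable $e^{-|G|^2/2}$ has density $|\ln u|^{n/2-1}/\Gamma(n/2)$ on $(0,1)$. For $a=0$ the density of $X$ is therefore
$$P(x)=\frac1{\Gamma(n/2)}\Big\langle Y_n^{-1}\,[\ln(Y_n/x)]^{n/2-1}\,\mathbf 1\{Y_n>x\}\Big\rangle .$$
By (8), $\langle Y_n^{-1}\rangle\le\langle2/(E_0+E_1)\rangle=2$. For $n\ge2$, dominated convergence with the majorant $Y_n^{-1}(1+\ln_+Y_n)^{n/2-1}$ gives
$$P(x)\sim\frac{\langle Y_n^{-1}\rangle}{\Gamma(n/2)}\,|\ln x|^{n/2-1},\qquad x\to0 .$$
The vanishing of the density at zero, found in [9], is thus special to one trait. The density has a positive limit for $n=2$ and diverges for $n\ge3$.

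### 4.3 The antiferromagnetic Hopfield model

**Corollary 1.** *Let $\mathcal N$ count the local minima of the AFHM with Gaussian patterns. For fixed $n$, $L^{1+n/2}2^{-L}\mathcal N\Rightarrow Y_n$. If $n\to\infty$ with $n\le L^\kappa$, then*
$$\mathcal N=(1+o_P(1))\,2^L\Big(\frac2{\pi L}\Big)^{n/2}V .$$

*Proof.* Theorem 1 holds simultaneously in $Q$, and $|T|=O_P(\sqrt{nL})$, so we may take $Q=-T/2$. Then $\lambda_Q=0$, $S=L\ln2$ and $4H=\sum_i\xi_i\xi_i^{\mathsf T}$. The determinant of this Wishart matrix is a product of independent variables $\chi^2_{L-j}$, $0\le j<n$. Since $n^2=o(L)$, its first two moments show that it equals $L^n(1+o_P(1))$. Apply Lemma 3(b) and (c). ∎

## 5. Growing dimension and distant wild types

Let $g$ be a standard Gaussian variable. For $0\le q<q_0$, define
$$\Sigma(q)=\min_{\theta\ge0}\,[\langle\psi(\theta g)\rangle-q\theta].$$
The minimiser $\theta$ solves $\langle g\psi'(\theta g)\rangle=q$. It exists because the left side increases from $0$ to $\langle g_+\rangle=q_0$. Put $v=\langle\psi''(\theta g)\rangle$ and $\rho=1/(2v)-1$.

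**Theorem 3.** *Let $n\le L^\kappa$, and let $Q$ be deterministic with $q=|Q|/L\le\bar q$. If $n+q^2L\to\infty$, then $(\ln\mathcal N-A)/B\Rightarrow N(0,1)$, where*
$$A=L\Sigma(q)-\frac n2\big[\ln(2\pi vL)+\rho\big]+\ln V,\qquad B^2=L\operatorname{Var}\psi(\theta g)+\frac{n\rho^2}2 .$$

Here $q$ may depend on $L$. Every sequence with $n\le L^\kappa$ and $|Q|\le\bar qL$ has a subsequence covered by Theorem 2 or Theorem 3.

*Proof.* Since $\psi(u)\ge u_+$, we have $\theta(q_0-\bar q)\le\Sigma(q)\le\ln2$. Hence $\theta\le\Lambda$ and $c\le v\le1/4$. Gaussian integration by parts gives $q=\theta v$. The function $\psi$ is 1-Lipschitz and has odd part $u/2$, so $\theta^2/4\le\operatorname{Var}\psi(\theta g)\le\theta^2$. Thus $B^2\asymp n+q^2L\to\infty$.

By isotropy we may take $Q=-qLe_1$. Put $g_i=e_1\cdot\xi_i$ and $\lambda_0=\theta e_1$. Then $\bar H=L\operatorname{diag}(\tilde v,v,\dots,v)$ with $\tilde v=\langle g^2\psi''(\theta g)\rangle\asymp1$. The first coordinate of $D=Q+\sum_i\psi'(\theta g_i)\xi_i$ has mean zero and variance at most $L$. Given the $g_i$, the other coordinates are independent centred Gaussians of variance
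$$\sum_i\psi'(\theta g_i)^2=L(\tfrac12-v)+O_P(\sqrt L).$$
So Lemma 2 applies, and $D^{\mathsf T}\bar H^{-1}D=\rho\chi^2_{n-1}+O_P(1)$, with $\chi^2_{n-1}$ independent of the $g_i$.

Lemma 2 also gives $|\lambda_Q|=O_P(B/\sqrt L)$. By passing to subsequences we may assume that $n$ is constant or diverges. In both cases Lemma 3 gives $\ln\mathcal V(\lambda_Q)=\ln V+o_P(B)$. As $n^{3/2}L^{-1/2}=o(\sqrt n)$, Theorem 1 yields
$$\ln\mathcal N-A=\sum_i\big[\psi(\theta g_i)-\langle\psi(\theta g)\rangle\big]-\frac\rho2(\chi^2_{n-1}-n)+o_P(B).$$
The first two terms on the right are independent. The sum vanishes if $\theta=0$. Otherwise it satisfies Lyapunov's condition, because its summands have third absolute moments $O(\theta^3)$. The second term is asymptotically normal if $n\to\infty$, and is $o_P(B)$ if $n$ is constant. ∎

**Corollary 2.** *Let $n\le L^\kappa$, and let $Q$ be deterministic with $|Q|/L\to q<\infty$. Then $L^{-1}\ln\mathcal N$ converges in probability to $\Sigma(q)>0$ if $q<q_0$, and to $0$ if $q\ge q_0$.*

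*Proof.* For $q<q_0$, formula (2) gives $\ln\mathcal N=S+O(n\ln L)$ whp. Lemma 2, applied as above, gives $S=L\Sigma(q)+o_P(L)$. Positivity follows from Lemma 1(a).

Let $q\ge q_0$, with $Q$ in the direction $-e_1$. The proof of (4) needs only $|Q|=O(L)$. Each maximum with $|z|>2R$ contributes at least $1/2$ to the integral in (4) for $t=1+1/L$. As $\delta$ is arbitrary, there are at most $e^{o_P(L)}$ such maxima. For any fixed $\theta>0$, at most $e^{\Phi(\theta e_1)+2\theta R}$ genotypes have $|z|\le2R$. In probability,
$$\Phi(\theta e_1)/L\to\langle\psi(\theta g)\rangle-q\theta\le\langle\ln(1+e^{-\theta|g|})\rangle .$$
Let $\theta\to\infty$, and note that $\mathcal N\ge1$ almost surely. ∎

## 6. Joint limit with small $n/L$

For an optimal wild type, a different argument reaches dimensions proportional to $L$, at lower precision.

**Theorem 4.** *Let $Q=0$ and $\alpha=n/L$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $L\ge2$ and $C_\varepsilon\ln L\le n\le L/C_\varepsilon$,*
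$$\Pr\Big\{\Big|\ln\mathcal N-L\ln2+\frac n2\ln\frac{2|\ln\alpha|}{\alpha}\Big|>\varepsilon n\Big\}\le n^{-1/3}\tag{9}$$
*and*
$$\Big|\ln\langle\mathcal N\rangle-L\ln2+\frac n2\ln\frac{4|\ln\alpha|}{e\alpha}\Big|\le\varepsilon n .\tag{10}$$

The proof is in Appendix E. Estimate (10) agrees with the saddle point calculation in [9], and the new statement is (9). Together they give, with probability at least $1-n^{-1/3}$,
$$\Big|\ln\frac{\langle\mathcal N\rangle}{\mathcal N}-\frac{1-\ln2}2\,n\Big|\le2\varepsilon n .$$
For every sufficiently small fixed $\alpha>0$, the mean therefore exceeds the typical count by a factor exponential in $L$.

## 7. Summary and discussion

Formula (2) separates two sources of fluctuation. The density factor depends on all mutations together. For fixed $n$, the volume factor depends on the few mutations of length of order $L^{-1/n}$, and by Lemma 3(a) it is asymptotically the same for all $|Q|\le\bar qL$. When $n$ diverges with $n\le L^\kappa$, the untilted volume concentrates. The count then becomes deterministic to leading order in the AFHM. In FGM with $Q=0$, its logarithm still fluctuates on the scale $\sqrt{n/2}$.

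We have not determined limit laws for $n$ of order $\sqrt L$ or larger, or for $q\ge q_0$. The exact typical growth rate at fixed $\alpha>0$ also remains open.

## Appendix A. Typical mutation vectors

Fix $\delta'\in(0,1/4]$. We claim that the following hold whp, for all unit vectors $u$.

1. $\min_i|\xi_i|\ge L^{-2}$ and $\sum_i|\xi_i|^2\le2nL$.
2. $\sum_{i\in K}(u\cdot\xi_i)^2\le C[n+|K|\ln(eL/|K|)]$ for every nonempty set of sites $K$.
3. $\sum_i(u\cdot\xi_i)_+\ge(q_0+\bar q)L/2$.
4. For every $k$ with $L^{-1}\le|k|\le L^6$, all but at most $\delta'L$ sites satisfy $\operatorname{dist}(k\cdot\xi_i,2\pi\mathbb Z)\ge(\delta'/8)\min(1,|k|)$.

Property 1 follows from a union bound and Chebyshev's inequality. The norm of an $n\times j$ standard Gaussian matrix exceeds $\sqrt n+\sqrt j+t$ with probability at most $e^{-t^2/2}$ [16]. Taking $t^2=4j\ln(eL/j)$ and summing over all sets gives property 2. In particular $|\xi_i|^2\le C(n+\ln L)$.

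For fixed $u$, the sum in property 3 has mean $q_0L$ and is a $\sqrt L$-Lipschitz function of Gaussian variables. For fixed $k$, the density of $k\cdot\xi_i$ modulo $2\pi$ is at most $1/\min(1,|k|)$. A site therefore violates property 4, even with $\delta'/4$ in place of $\delta'/8$, with probability at most $\delta'/2$. By Gaussian concentration and Hoeffding's inequality, both properties hold at a fixed point, with a margin, outside probability $e^{-cL}$. Nets of mesh $L^{-3}$ have $L^{O(n)}=e^{o(L)}$ points, and moving to the net changes each scalar product by at most $L^{-2}$. This proves properties 3 and 4.

By property 2, the $j$th largest value of $(u\cdot\xi_i)^2$ is at most $C[n/j+\ln(eL/j)]$. Since $n^2\le L$,
$$\sum_i|u\cdot\xi_i|^p\le CL\qquad(1\le p\le4).\tag{A.1}$$
Property 2 and the Cauchy–Schwarz inequality also give
$$\sum_{i\in K}|u\cdot\xi_i|\le CK_0\sqrt{\ln L}\qquad(|K|\le K_0).\tag{A.2}$$
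Let $|\lambda|\le\Lambda$. By (A.1), at least $3L/4$ sites have $|\lambda\cdot\xi_i|\le C$, and hence $v_i\ge c$. Combine this with property 4 for $\delta'=1/4$. For $|K|\le K_0$ and $L^{-1}\le|k|\le L^6$, we obtain
$$H_K:=\sum_{i\notin K}v_i\xi_i\xi_i^{\mathsf T}\succeq cLI,\qquad\sum_{i\notin K}v_i[1-\cos(k\cdot\xi_i)]\ge cL\min(1,|k|^2).\tag{A.3}$$

*Proof of Lemma 1(a).* Property 3 gives $\Phi(\lambda)\ge|\lambda|(q_0-\bar q)L/2$, while $\Phi(0)=L\ln2$. The strictly convex function $\Phi$ thus has a unique minimiser, of norm at most $\Lambda$. At least $3L/4$ sites have $v_i\ge c$, so the entropy $S$ is at least $c_1L$. The other assertions follow from (A.1), (A.3) and property 1.

*Proof of Lemma 1(b).* Take $\delta'\le\delta/2$. Property 4 with $k=x/|x|$ shows that all but $\delta'L$ sites have $2|x\cdot\xi_i|\ge(\delta'/4)n\ln L$. By property 1, all but $\delta'L$ sites have $|\xi_i|^2\le2n/\delta'$. Sites satisfying both bounds are pinned.

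*Proof of Lemma 1(c).* Since $|K(x)|>K_0\ge n$, property 2 shows that at least half the pinned sites have $|\lambda\cdot\xi_i|\le C\sqrt{\ln L}$. Each of these takes its prescribed value with probability at most $1-L^{-o(1)}$. Multiply these probabilities. ∎

## Appendix B. Derivation of the local density

We prove Lemma 1(d) on the event of Appendix A. Let $K=K(x)$ and $\lambda=\lambda_Q$. Since $Q+\sum_im_i\xi_i=0$, on the subcube we have
$$z(\tau)=\mu+\sum_{i\notin K}(\tau_i-m_i)\xi_i ,$$
where $\mu$ is the fixed contribution of the pinned sites. By (A.2), $\tilde y=y-\mu$ satisfies $|\tilde y|\le CK_0\sqrt{\ln L}=o(\sqrt L)$. Let $\phi_i$ be the characteristic function of $\tau_i-m_i$. Then
$$f_x(y)=(2\pi)^{-n}\int e^{-\mathrm ik\cdot\tilde y-\eta^2|k|^2/2}\prod_{i\notin K}\phi_i(k\cdot\xi_i)\,dk .$$

Put $k_1=\sqrt{K_0/L}$. We have $|\phi_i(t)|^2=1-2v_i(1-\cos t)$. By (A.3), the region $k_1\le|k|\le L^6$ contributes at most $L^{Cn}e^{-cK_0}$ in absolute value. The region $|k|>L^6$ contributes at most $\eta^{-n}2^{-L}$. Both are negligible compared with $\det(2\pi H)^{-1/2}\ge L^{-Cn}$.

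For $|k|\le k_1$, all $k\cdot\xi_i$ are $o(1)$, and Taylor expansion gives
$$\sum_{i\notin K}\ln\phi_i(k\cdot\xi_i)=-\tfrac12k^{\mathsf T}H_Kk-\mathrm iF(k)+O(L|k|^4),\qquad F(k)=\tfrac16\sum_{i\notin K}\gamma_i(k\cdot\xi_i)^3 .$$
Here $\gamma_i\in[-1,1]$ is the third cumulant of $\tau_i$, and the remainder was bounded using (A.1). It is $O(K_0^2/L)=o(1)$. Let $\mathsf E$ denote expectation over $k\sim N(0,H_K^{-1})$. The central region contributes
$$\det(2\pi H_K)^{-1/2}\;\mathsf E\big[e^{-\mathrm ik\cdot\tilde y-\mathrm iF(k)+o(1)};\ |k|\le k_1\big].$$

By (A.3), the event $|k|>k_1$ has probability at most $Cn/K_0\to0$, and $\mathsf E(k\cdot\tilde y)^2\le C|\tilde y|^2/L\to0$. The function $F$ is real and odd. By (A.1) and Hölder's inequality, $|\nabla F(k)|\le CL|k|^2$. The Gaussian Poincaré inequality now gives
$$\mathsf EF^2\le\frac CL\,\mathsf E|\nabla F|^2\le CL\,\mathsf E|k|^4\le\frac{Cn^2}L\to0 .$$
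The expectation in the central contribution therefore tends to one.

Finally, $\|H-H_K\|\le CK_0\ln L$ by property 2. Hence
$$0\le\ln\det H-\ln\det H_K\le CnK_0\ln L/L\to0 .$$
All these bounds are uniform in $Q$, $x$ and $y$. ∎

## Appendix C. Expansion of the entropy

We prove Lemma 2. Put $\Delta=\lambda_Q-\lambda_0$. By (A.3), $\nabla^2\Phi\succeq cLI$ on the ball of radius $\Lambda$. Hence $|\Delta|\le|D|/(cL)=O_P(\sqrt{n/L})$.

For a fixed unit vector $u$, the quantity $u^{\mathsf T}\nabla^2\Phi(\lambda_0)u$ is a sum of independent terms between $0$ and $(u\cdot\xi_i)^2/4$. Bernstein's inequality on a $1/4$-net of the sphere, with at most $9^n$ points, gives $\|\nabla^2\Phi(\lambda_0)-\bar H\|=O_P(\sqrt{nL})$. By (A.1) and $|\psi'''|\le1$, the Hessian is $CL$-Lipschitz in operator norm. It therefore equals $\bar H+O_P(\sqrt{nL})$ on the whole segment from $\lambda_0$ to $\lambda_Q$.

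The eigenvalues of $\bar H$ are of order $L$, so $\ln\det H=\ln\det\bar H+O_P(n^{3/2}L^{-1/2})$. Taylor expansion gives $|D+\bar H\Delta|=O_P(n)$ and
$$S=\Phi(\lambda_0)+D\cdot\Delta+\tfrac12\Delta^{\mathsf T}\bar H\Delta+O_P(n^{3/2}L^{-1/2}).$$
On completing the square, the two middle terms become $-\frac12D^{\mathsf T}\bar H^{-1}D+O_P(n^2/L)$. ∎

## Appendix D. The volume factor

### D.1 Proof of Lemma 3(a)

As in the proof of Theorem 1, points with $|K(x)|>K_0$ contribute a fraction $o(1)$ of $\mathcal V(\lambda)$, uniformly in $|\lambda|\le\Lambda$. For the other points, use
$$\Big|\ln\frac{e^{-\lambda\cdot x}p_\lambda(x)}{p_0(x)}\Big|\le|\lambda||x|+\sum_{i\in K(x)}|\lambda\cdot\xi_i| .\tag{D.1}$$
Together with (A.2), this proves the first assertion.

For fixed $n$, choose $\kappa<\beta<1/(2n)$ and put $r=L^{-1/(2n)}$. If $|x|\ge r$, every $\xi_i$ in the ball with centre $rx/|x|$ and radius $r$ is pinned. This ball contains one of a bounded number of deterministic balls of radius $r/2$ centred on the sphere of radius $r$. Whp each of those contains at least $c\sqrt L>K_0$ of the $\xi_i$. Hence $|K(x)|\le K_0$ implies $|x|<r$. Pinned vectors have length at most $2|x|$, so (D.1) is at most $\Lambda r(1+2K_0)\to0$. ∎

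### D.2 Proof of Lemma 3(b)

Put $\varrho=L^{1/n}/\sqrt{2\pi}$ and $y=2\varrho x$. Then $(2/\pi)^{n/2}L\mathcal V(0)$ is the integral (6), formed from the points $\varrho\xi_i$ and restricted to $|y|\le2\varrho R$.

The part $|y|\le M$ depends only on the points in the ball of radius $M$. This configuration converges in total variation to the restriction of $\Pi$. Conditional on it, the other $L-O_P(1)$ vectors are independent Gaussians conditioned to avoid a shrinking centred ball. By the central limit theorem, $T/\sqrt L$ converges jointly with the configuration to an independent $G$.

For fixed $n$ we have $b(r)\asymp\min(1,r)^n$. By (5), this gives $V\asymp1/L$. It also bounds the mean of the part $|y|>M$ by $\int_{|y|>M}e^{-c|y|^n}dy+o(1)$. Let $M\to\infty$. ∎

### D.3 Proof of Lemma 3(c)

*The function $b$.* We use the standard bound $\Pr(|\chi_n^2/n-1|>\epsilon)\le2e^{-\epsilon^2n/8}$ for $0<\epsilon<1$. Since $b(n/2t)=\Pr(e_1\cdot\xi_1\ge t|\xi_1|^2/n)$, it gives
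$$\ln b(r)\sim-\frac{n^2}{8r^2}\qquad\text{whenever }1\ll n^2/r^2\ll n .\tag{D.2}$$

Next, $2b(r)=\Pr(\ln|\xi_1|-\ln U\le\ln2r)$, where $U=|e_1\cdot\xi_1|/|\xi_1|$. The variables $\ln|\xi_1|$ and $\ln U$ are independent. Their densities are proportional to $\exp(nt-e^{2t}/2)$ and $e^t(1-e^{2t})^{(n-3)/2}\mathbf 1\{t<0\}$, and both are log-concave for $n\ge3$. Convolutions and distribution functions of log-concave densities are log-concave [17]. So $\ln b$ is a concave function of $\ln r$.

Put $\omega=\min(\sqrt n,\frac1{10}\ln L)\to\infty$ and $r_0=n/(4\sqrt\omega)$. By (D.2), $\ln b(r_0)\sim-2\omega$ and $\ln b(2r_0)\sim-\omega/2$. Thus $b(r_0)\ge L^{-1/4}$, and concavity gives
$$b(r)\le(r/r')^\omega\,b(r')\qquad(r\le r'\le r_0).\tag{D.3}$$

*Truncation.* Let $h=n/\omega$, and define $r_1<r_2<r_0$ by $Lb(r_1)=h$ and $Lb(r_2)=h\sqrt\omega$. Let $\Omega$ be the volume of the ball of radius $r_1$. Then $V\ge\Omega e^{-2h}$. By (D.3), the set $\{|x|\le r_0:Lb(|x|)\le u\}$ has volume at most $\Omega(u/h)^h\le\Omega e^{u/2}$ for $u\ge h$. Therefore
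$$\int_{r_2<|x|\le r_0}e^{-Lb(|x|)}dx\le\Omega\int_{h\sqrt\omega}^\infty e^{-u/2}du=o(V).$$
The region $r_0<|x|\le R$ contributes at most $(2R)^ne^{-L^{3/4}}$ to (5). This is $o(V)$ because $V\ge L^{-Cn}$. It thus suffices to show that $\mathcal V'=\int_{|x|\le r_2}2^{-|K(x)|}dx$ concentrates about its mean.

*Second moment.* Let $J$ be the probability that a given site is pinned at both $x$ and $y$. Then
$$\langle2^{-|K(x)|-|K(y)|}\rangle=[1-b(|x|)-b(|y|)+J/4]^L\le\langle2^{-|K(x)|}\rangle\langle2^{-|K(y)|}\rangle\,e^{LJ}.$$
A site pinned at both points is pinned at $(x+y)/2$ or at $(x-y)/2$. Hence $J\le2b(|x+y|/2)+2b(|x-y|/2)$.

Fix $\nu>0$ with $1/2<\nu^2<1-\kappa$. For independent uniform directions, the cosine of the angle is at most $2\nu^2-1$ in absolute value, outside probability $2e^{-cn}$. In that case $|x\pm y|/2\le\nu r_2$. The one-point weights are radial, so
$$\langle\mathcal V'^2\rangle/\langle\mathcal V'\rangle^2\le e^{4Lb(\nu r_2)}+2e^{-cn+4n/\sqrt\omega}.$$

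It remains to show that $Lb(\nu r_2)\to0$. If $n\le\ln^2L$, then $\omega\ge\sqrt n/10$, and (D.3) gives $Lb(\nu r_2)\le n\nu^\omega\to0$. If $n>\ln^2L$, fix $\kappa'\in(\nu^2,1-\kappa)$ and put $r'=n/\sqrt{8\kappa'\ln L}$. By (D.2), $b(r')=L^{-\kappa'+o(1)}>b(r_2)$. Hence $b(\nu r_2)\le b(\nu r')=L^{-\kappa'/\nu^2+o(1)}=o(1/L)$. ∎

## Appendix E. Proof of Theorem 4

Consider any sequence with $n/\ln L\to\infty$ and $\alpha\to0$, and fix $\varepsilon\in(0,1/2)$. We prove both estimates along this sequence with error $C\varepsilon n$, where $C$ is absolute, and with failure probability $O(n^{-1/2})$. This suffices, because counterexamples for arbitrarily large $C_\varepsilon$ would form such a sequence.

Put $\ell=|\ln\alpha|$, so that $1\ll\ell\ll n$, and define
$$r_\pm=(1\pm\varepsilon)\frac n{\sqrt{8\ell}},\qquad Z_\pm=2^L\Big(\frac{4r_\pm^2}{nL}\Big)^{n/2}=2^L\Big(\frac\alpha{2\ell}\Big)^{n/2}(1\pm\varepsilon)^n .$$
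We must compare $\mathcal N$ with $Z_\pm$, and $\langle\mathcal N\rangle$ with $(e/2)^{n/2}Z_\pm$. Note that $Z_\pm=2^Le^{-O(n\ell)}$.

Call $\tau$ *balanced* if $d=\sum_i\tau_i$ satisfies $|d-L/2|\le\alpha^{1/4}L$. By Hoeffding's inequality, at most $2^{L+1}\exp(-2ne^{\ell/2})\le Z_-e^{-n}$ genotypes are unbalanced. Let $M_\pm$ be the number of balanced genotypes with $|z|\le r_\pm$. Let $\mathcal T$ be the event $\big||T|^2/(nL)-1\big|\le n^{-1/4}$. It fails with probability at most $2n^{-1/2}$.

### E.1 Upper bounds

For balanced $\tau$, the density of $z(\tau)$ is $(\pi L)^{-n/2}e^{o(n)}$ throughout the ball of radius $r_\pm$. This ball has volume $(2\pi er_\pm^2/n)^{n/2}e^{o(n)}$.

The vector $T-z(\tau)$ is independent of $z(\tau)$ and has law $N(0,(L-d)I)$. On $\mathcal T\cap\{|z|\le r_\pm\}$ it satisfies $|T-z|^2/(L-d)\ge(2-o(1))n$. By the Chernoff bound, this has probability at most $(2/e)^{n/2}e^{o(n)}$. Thus
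$$\langle M_\pm\rangle=(e/2)^{n/2}Z_\pm e^{o(n)},\qquad\langle M_\pm\mathbf 1_{\mathcal T}\rangle\le Z_\pm e^{o(n)}.\tag{E.1}$$

A balanced genotype has at least $L/3$ unmutated sites, whose vectors are independent of $z(\tau)$. Its probability of being a maximum with $|z|>r_+$ is therefore at most $e^{-Lb(r_+)/3}$. By (D.2),
$$Lb(r_+)=n\exp\{[1-(1+\varepsilon)^{-2}+o(1)]\ell\}\gg n\ell .$$
The mean number of such maxima is thus at most $Z_+$. Now (E.1) and Markov's inequality give both upper bounds.

### E.2 Phenotypes near the optimum

We show that, outside probability $O(n^{-1/2})$,
$$M_-\ge Z_-e^{-o(n)}.\tag{E.2}$$
Let $j_0=\lfloor(1-n^{-1/4})r_-^2/n\rfloor$. Then $j_0\sim r_-^2/n$ and $j_0=o(n)$. The vector $W=\sum_{i\le j_0}\xi_i$ has law $N(0,j_0I)$. Outside probability $O(n^{-1/2})$ it lies in the shell
$$\mathcal S=\{x:\ (1-n^{-1/4})j_0n\le|x|^2\le r_-^2\}.$$

For $i>j_0$, write $\xi_i=\sigma_i^*\zeta_i$, with independent fair signs $\sigma_i^*$ and standard Gaussian vectors $\zeta_i$. Put $y=W+\frac12\sum_{i>j_0}\sigma_i^*\zeta_i$. The genotypes with $\tau_1=\dots=\tau_{j_0}=1$ have the phenotypes
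$$y-\tfrac12\sum_{i>j_0}\sigma_i\zeta_i,\qquad\sigma\in\{\pm1\}^{L-j_0}.$$
Let $\varphi$ be the density of $W$. Given the $\zeta_i$, the law of $y$ restricted to the event $W\in\mathcal S$ has density
$$f(y)=2^{j_0-L}\sum_\sigma(\varphi\mathbf 1_{\mathcal S})\Big(y-\tfrac12\sum_{i>j_0}\sigma_i\zeta_i\Big).$$
Let $M'$ count all genotypes with $|z|\le r_-$. At the realised value of $y$, we have
$$f(y)\le2^{-L}M'\,(2\pi ej_0)^{-n/2}e^{o(n)}.$$

Now let $\gamma$ be the density of $N(0,(L/4)I)$. Then
$$\Pr\big(W\in\mathcal S,\ f(y)<\gamma(y)/n\ \big|\ \zeta\big)=\int f\,\mathbf 1\{f<\gamma/n\}\le1/n .$$
The vector $y$ is centred Gaussian with covariance $(1+o(1))(L/4)I$. Hence $\gamma(y)=(\pi eL/2)^{-n/2}e^{o(n)}$ outside probability $O(n^{-1/2})$. Combining the two bounds on $f(y)$ gives
$$M'\ge2^L(4j_0/L)^{n/2}e^{-o(n)}=Z_-e^{-o(n)}.$$
Removing the unbalanced genotypes proves (E.2).

### E.3 From nearby phenotypes to maxima

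Put $\delta=\varepsilon^2/64$ and $j=\lceil\delta n/\ell\rceil$. A Hamming ball of radius $j$ contains at most $(eL/j)^j=e^{(\delta+o(1))n}$ genotypes. Call $\tau$ *trapped* if every genotype at Hamming distance exactly $j$ from it has a larger value of $|z|$.

Fix a balanced $\tau$. Condition on $z=z(\tau)$ and $T$, with $|z|\le r_-$ and $|T|^2\le2nL$. Changing a given set of $j$ sites replaces $z$ by $z-\Delta$. If $j_1$ of these sites are mutated in $\tau$, then $\Delta$ is conditionally Gaussian, with mean and covariance
$$\mu=\frac{j_1}d\,z-\frac{j-j_1}{L-d}\,(T-z),\qquad\Big[j-\frac{j_1^2}d-\frac{(j-j_1)^2}{L-d}\Big]I=(1-o(1))\,jI .$$
In particular $|\mu|\le Cj\sqrt\alpha=o(\sqrt{jn})$ and $|z\cdot\mu|=o(jn)$.

Outside probability $2e^{-2\delta n}$, we have $|\Delta|^2\ge(1-\varepsilon/2-o(1))jn$. In that case $|z-\Delta|\le|z|$ requires
$$2z\cdot(\Delta-\mu)\ge(1-\varepsilon/2-o(1))\,jn .$$
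The left side is centred Gaussian with variance at most $4jr_-^2$. So this inequality has probability at most
$$\exp\Big[-j\ell\,\frac{(1-\varepsilon/2-o(1))^2}{(1-\varepsilon)^2}\Big]\le e^{-(1+\varepsilon)\delta n}.$$
A union bound over the sets of $j$ sites gives
$$\Pr(\tau\text{ is not trapped}\mid z,T)\le e^{-\varepsilon\delta n/2}.\tag{E.3}$$

Let $M^{\rm tr}$ be the number of trapped genotypes counted by $M_-$. By (E.1) and (E.3),
$$\langle(M_--M^{\rm tr})\mathbf 1_{\mathcal T}\rangle\le Z_-e^{-\varepsilon\delta n/2+o(n)}.$$
Markov's inequality and (E.2) give $M^{\rm tr}\ge Z_-e^{-o(n)}$ outside probability $O(n^{-1/2})$. Moreover, given any $z$ with $|z|\le r_-$, the event $|T|^2\le2nL$ has probability tending to one, uniformly in $z$ and balanced $\tau$. So (E.3) also gives $\langle M^{\rm tr}\rangle=(1-o(1))\langle M_-\rangle$.

From a trapped genotype, follow beneficial single-site changes until none is available. Ties have probability zero, so the walk ends at a local maximum. It never reaches Hamming distance $j$ from its start. Each maximum is thus the endpoint for at most $e^{(\delta+o(1))n}$ trapped genotypes, and
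$$\mathcal N\ge M^{\rm tr}e^{-(\delta+o(1))n}.$$
This proves both lower bounds. ∎
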